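# Importance Labeling with Learned Features: Dimension Plus Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance labeling saves labels in kernel regression, but its sampling distribution is computed from the kernel, and the kernel usually has to be learned from labels too. We study this problem for an arbitrary family of $M$ candidate kernels. We determine the label complexity for every family, every unlabeled pool and every noise level, up to logarithmic factors (including $\log M$) and the constant in the accuracy. For error of order $\varepsilon$ and average noise variance $\sigma^2$, it is $(1+\sigma^2/\varepsilon^2)(d+\tau)$. Here $d$ is the effective dimension of a single kernel, and $\tau$ is the number of labels needed merely to verify a proposed predictor. A new sequential scheme attains this sum, whereas every scheme that selects its points in advance can be forced to pay the product $d\tau$. For bounded labels, a version without tuning parameters attains the importance labeling rate of the best kernel, plus a term of order $\log(M\log n)/n$.

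## 1 Introduction

In many regression tasks inputs are plentiful and labels are expensive. The learner then has to decide which inputs to label, and this decision can change the rate of convergence.

Murata and Suzuki (2021) demonstrated this in a Reproducing Kernel Hilbert Space (RKHS). Their scheme, CRED, samples each input according to its contribution to the effective dimension. With $n$ labels, smoothness $r$ and eigenvalue decay $\alpha$, its squared error is

$$
\widetilde O\Big(n^{-2r\alpha}+(\sigma^2/n)^{\frac{2r\alpha}{2r\alpha+1}}\Big).\tag{1}
$$

For small noise this is much better than the guarantees for uniform labeling.

However, CRED needs the feature space before it sees any label. Its authors note that even tuning its regularization parameter requires new labels, and they propose the extension to features that change during training as future work. The difficulty is circular: we need features to select labels, and labels to select features. Mixing the sampling distributions of $M$ candidates gives each of them only $n/M$ labels.

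Hence the basic question is *how many labels are needed when the features must be learned as well*. We answer it for each family of kernels. Beyond the cost of learning with known features, the learner has to pay essentially only for checking an answer, about $\log M$ times.

### Main Contributions

- We propose Equalized CRED (EQ-CRED), which maintains weights on the kernels and trains all of them on one sequence of labels.
- We show that $\widetilde O(\nu(d+\tau\log M))$ labels suffice, where $\nu\asymp1+\sigma^2/\varepsilon^2$. On the same family and pool, every adaptive algorithm needs $\widetilde\Omega(\nu(d+\tau))$ labels (Theorem 4.3). No condition on eigenvalue decay or eigenfunctions is imposed.
- We show that adaptivity is necessary. *One-shot* schemes, which select all points before seeing a label, can need $\Omega(\nu d\tau)$ labels (Section 5).
- For bounded labels, we prove an agnostic oracle inequality with a polynomial-time algorithm. It gives (1), plus a nearly unavoidable selection term, without knowledge of the kernel, $r$, $\alpha$ or $\sigma$ (Section 6).

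Table 1 compares these bounds with the closest earlier ones.

| Method | Labels for error $O(\varepsilon)$ | Setting |
|---|---|---|
| CRED (Murata and Suzuki, 2021) | $\nu d$ | known kernel |
| Meyer and Musco (2020) | $d\log M$ | stationary kernels on an interval, $\nu=O(1)$ |
| Adcock et al. (2024) | $S\log M$ | unions of subspaces, $\nu=O(1)$ |
| **EQ-CRED (this paper)** | $\nu(d+\tau\log M)$ | every family and pool |
| **Lower bound (this paper)** | $\nu(d+\tau)$ | every family and pool |

*Table 1. Logarithms other than $\log M$ are hidden, and $d$ stands for each paper's notion of effective dimension. $S$ is the total mass of the largest leverage score over pairs of models. One has $d\le S$ and $\tau=O(S)$, and $S$ can be of order $d\tau$ (Section 5).*

### Related Work

**Active Regression with Fixed Features.** Leverage score sampling is well understood for one linear model or kernel (Alaoui and Mahoney, 2015; Chen and Price, 2019; Avron et al., 2019), also under constraints (Gajjar et al., 2026). Sequential versions use the leverage relative to the points selected so far (Cohen et al., 2016; Chen et al., 2021). For $M=1$ our training points are selected by such a rule.

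**Active Learning with Model Selection.** Sugiyama and Rubens (2008) discussed the circularity above and proposed designing for an ensemble of models. Ali et al. (2014) split the budget between training and validation. Both methods were evaluated empirically. The closest guarantees are those in Table 1. They use one fixed distribution that dominates the leverage scores of all models. Such a distribution is cheap for stationary kernels on an interval, but not in general.

**Query Learning.** Our verification number is a real-valued, fractional relative of the extended teaching dimension (Hegedüs, 1995; Hanneke, 2007) and of the constrained decision-estimation coefficient (Foster et al., 2023). Our lower bound borrows their device of running the learner on a reference function. Upper bounds in this line, and the competitive bound of Price and Zhou (2023), multiply such a complexity by the entropy of the whole class. The analogous bound here would be $\tau(d+\log M)$. We remove the product $\tau d$.

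**Prediction with Experts.** We use experts that may abstain (Freund et al., 1997; Blum and Mansour, 2007), the ridge regression identity of Zhdanov and Kalnishkan (2013), and progressive mixtures (Yang, 2000; Catoni, 2004). Section 6 favors learners that have received too little data, an idea also used by Agarwal et al. (2017).

## 2 Problem Settings and Assumptions

### 2.1 Importance Labeling with a Family of Kernels

A pool $x_1,\dots,x_N$ and kernels $\{K_\theta\}_{\theta\in\Theta}$ with RKHSs $H_\theta$ are given. A query at $i\in[N]$ returns an independent label $Y$ with mean $f_*(i)$. Queries may be randomized and may depend on earlier labels. They may also be repeated, and every repetition counts as a label. Deterministic labels are a special case. Section 6 treats one label per point and the population risk.

**Notation.** Functions on the pool are vectors in $\mathbb R^N$. We write $\langle u\rangle=\frac1N\sum_iu(i)$, $\langle u,v\rangle=\langle uv\rangle$ and $\|u\|^2=\langle u^2\rangle$. If an expression contains $Y$, then $\langle\cdot\rangle$ also averages over the label. The Euclidean norm is $|\cdot|$, and $\mathcal L_\theta=(K_\theta(x_i,x_j)/N)_{i,j}$. Unless stated otherwise, $c,C>0$ are absolute constants.

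### 2.2 Theoretical Assumptions

Fix a tolerance $\varepsilon>0$.

**Assumption 1** (Bounded operators). $\kappa^2=\sup_\theta\|\mathcal L_\theta\|_{\rm op}<\infty$.

**Assumption 2** (Some kernel fits). $f_*\in\mathcal F=\bigcup_\theta\mathcal F_\theta$, where

$$
\mathcal F_\theta=\Big\{f:\min_{u\in H_\theta}\big(\varepsilon^{-2}\|f-u\|^2+\|u\|_{H_\theta}^2\big)\le1\Big\}
=\big\{f:\langle f,(\varepsilon^2I+\mathcal L_\theta)^{-1}f\rangle\le1\big\}.
$$

Thus $f_*$ lies in an unknown unit ball, up to an arbitrary error of size $\varepsilon$. A source condition with smoothness $r$ and radius $R$ on the pool is covered by replacing $\mathcal L_\theta$ with $R^2\mathcal L_\theta^{2r}$.

**Assumption 3** (Average noise variance). $\langle(Y-f_*)^2\rangle\le\sigma^2$.

As in Murata and Suzuki (2021), the variance may depend on the input. We do not assume bounded labels until Section 6.

Let $M$ be the least size of a subfamily $\Theta_0$ with $\mathcal F\subset2\bigcup_{\theta\in\Theta_0}\mathcal F_\theta$. Then $M\le|\Theta|$, and $\Theta$ may be infinite. For instance, suppose the feature map is $A$-Lipschitz in hidden weights $\theta$ from the unit ball of $\mathbb R^P$. An $\varepsilon/A$-net gives $\log M\le P\log(1+2A/\varepsilon)$.

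For $a\ge1$, the *label complexity* $n^*(a)$ is the least budget with which some algorithm guarantees $\mathbb P(\|\hat f-f_*\|\le a\varepsilon)\ge3/4$ under Assumptions 2 and 3.

## 3 Proposed Algorithm

**Underlying Ideas.** One labeling density $q$ cannot suit all kernels. We therefore let a kernel abstain where $q$ is too small for it. If its current leverage at a point is $v$, it abstains there by the fraction $b=v/(v+q)$. Two facts hold for any choice of $q$. A good kernel is accurate on the part where it does not abstain. Also, its total abstention at the training points is bounded by its effective dimension.

We choose $q$ so that the weighted ensemble abstains *equally at every point*. The abstention at the next training point then represents the abstention everywhere. The ensemble predicts by a weighted median, and one further label audits this prediction. An error of the median is also an error of half of the voting weight. So an audit that finds an error moves weight towards the good kernel, whether that kernel voted correctly or abstained.

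Audits may rarely find an error. But they only have to identify the kernel, which takes about $\log M$ successes. The $d$ coefficients are learned from the training labels. This is why the two costs add.

**Concrete Algorithm.** The input consists of $M$ feature maps $\phi_\theta$ on the pool, with the ridge parameter absorbed in their scale. We always append the constant feature $1$, so that $\phi_\theta(i)\ne0$. An *audit rule of mass $B$* assigns to each $g\in\mathbb R^N$ a function $h[g]\ge0$ with $\langle h[g]\rangle=B$.

> **Algorithm 1: EQ-CRED$(\{\phi_\theta\},h,m)$**
>
> Set $W_\theta=1$, $A_\theta=mI$ and $z_\theta=0$. For $t=1,\dots,m$:
>
> 1. Set $w_\theta=W_\theta/\sum_{\theta'}W_{\theta'}$, $\;f_{\theta,t}(i)=\phi_\theta(i)^\top A_\theta^{-1}z_\theta$ and $v_{\theta,t}(i)=\phi_\theta(i)^\top A_\theta^{-1}\phi_\theta(i)$.
> 2. Find $q_t>0$ with $\langle q_t\rangle=1$ such that $b_{\theta,t}=v_{\theta,t}/(v_{\theta,t}+q_t)$ satisfies $\sum_\theta w_\theta b_{\theta,t}(i)=\beta_t$ for all $i$, for some number $\beta_t$. Set $c_{\theta,t}=\langle q_tb_{\theta,t}\rangle$.
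> 3. Let $g_t(i)$ be a median of $\{f_{\theta,t}(i)\}_\theta$ under the weights $w_\theta(1-b_{\theta,t}(i))$.
> 4. *Audit.* Set $h_t=h[g_t]$. Draw $k$ with probability $h_t(k)/(NB)$ and get its label $Y'$. With $\ell(u)=\min\{1,(u(k)-Y')^2/h_t(k)\}$, set
> $$W_\theta\leftarrow W_\theta\Big(1+\tfrac14(1-c_{\theta,t})\ell(g_t)\Big)\Big(1-\tfrac12(1-b_{\theta,t}(k))\ell(f_{\theta,t})\Big).$$
> 5. *Training.* Draw $i_t$ with probability $q_t(i_t)/N$ and get its label $Y_t$. Add $\phi_\theta(i_t)\phi_\theta(i_t)^\top/q_t(i_t)$ to $A_\theta$, and add $Y_t\phi_\theta(i_t)/q_t(i_t)$ to $z_\theta$.
>
> Return $g_t$ for a uniformly random $t\in[m]$.

The density in Line 2 exists by Lemma A.1. For $M=1$ it is proportional to the leverage, which is the contribution ratio of CRED computed from the labeled points.

*Remark* (Computational Tractability). Line 2 consists of monotone scalar equations. Given the audit rule, the running time is polynomial in $M$, $N$ and $m$. We do not claim that the optimal audit rule can be computed efficiently. Section 6 uses uniform audits.

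## 4 Label Complexity Analysis

The proofs for this section are in Appendix B. For each input feature map, define

$$
L_\theta=\min_u\big\{\langle(Y-u^\top\phi_\theta)^2\rangle+|u|^2\big\},\qquad
\gamma_\theta=\log\det\big(I+\langle\phi_\theta\phi_\theta^\top\rangle\big).
$$

Appending the constant feature does not increase $L_\theta$, and adds at most $\log2$ to $\gamma_\theta$. We first state the two facts about a single kernel.

**Proposition 4.1** (Error and abstention bounds). *For any positive densities $q_t$ determined by the past, and every $\theta$,*

$$
\mathbb E\sum_t\big\langle(1-b_{\theta,t})(f_{\theta,t}-Y)^2\big\rangle\le mL_\theta,
\qquad
\mathbb E\exp\Big(\frac12\sum_tc_{\theta,t}\Big)\le e^{\gamma_\theta/2}.
$$

*In particular, $\mathbb E\sum_tc_{\theta,t}\le\gamma_\theta$.*

Equalization transfers the first bound to the ensemble.

**Proposition 4.2** (Ensemble bound). *Let $D_t=\langle\min\{h_t,(g_t-Y)^2\}\rangle$. For every audit rule of mass $B$ and every $\theta$,*

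$$
\mathbb E\sum_t(1-c_{\theta,t})D_t\le4mL_\theta+5B\log M.
$$

Note that $B$ multiplies only $\log M$. The dimension merely discounts $\gamma_\theta$ of the $m$ rounds.

**Definition 4.1** (Dimension). $d(a)$ is the largest number, over $\theta$, of eigenvalues of $\mathcal L_\theta$ that are at least $a^2\varepsilon^2$.

**Definition 4.2** (Verification number). A function $h\ge0$ *exposes* $f$ against a guess $g$ if

$$
\big\langle\min\{h,(f-g)^2/\varepsilon^2\}\big\rangle>1.
$$

We call $\langle h\rangle$ its mass, and define

$$
\tau(a)=\sup_{g\in\mathbb R^N}\inf\big\{\langle h\rangle:\ h\text{ exposes against }g\text{ every }f\in\mathcal F\text{ with }\|f-g\|>a\varepsilon\big\}.
$$

To interpret this, sample a point proportionally to $h$ and raise an alarm with probability $\min\{1,(f-g)^2/(\varepsilon^2h)\}$. The alarm rate exceeds $1/\langle h\rangle$ if $f$ is exposed, and is at most $1/(4\langle h\rangle)$ if $\|f-g\|\le\varepsilon/2$. Thus $O(\tau)$ noiseless labels check any given guess. A guess far from $\mathcal F$ shows that $\tau\ge1$, and $h\equiv2N$ shows that $\tau\le2N$.

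**Theorem 4.3** (Label complexity with learned features). *Suppose that Assumption 1 holds, and let $a\ge1$. Put*

$$
d=d(16a),\qquad\tau=\tau(12a),\qquad\nu=1+\frac{\sigma^2}{a^2\varepsilon^2},\qquad\Lambda=\log\Big(e+\frac{\kappa^2}{\varepsilon^2}\Big),
$$

*and suppose that $d\ge1$. Then*

$$
n^*(Ca^2)\le C\nu\,(d\Lambda+\tau\log M)
\qquad\text{and}\qquad
n^*(a)\ge c\,\big\{\nu\,(d+\tau/\Lambda)+\tau\big\}.
$$

*The upper bound is attained by EQ-CRED.*

The theorem has three consequences.

**Optimality on Every Instance.** Suppose that any algorithm, even one designed for the given family and pool, attains error $O(\varepsilon)$ with $n$ labels. Then EQ-CRED attains error $O(\varepsilon)$ with $O(n\Lambda\log(2M))$ labels.

**Cost of Feature Learning.** With a known kernel the complexity is $\nu d$, up to the factor $\Lambda$. Learning the features adds at most order $\nu\tau\log M$, and this term has no factor $d$.

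**Low Noise Acceleration.** With smoothness $r$ and eigenvalue decay $\alpha$ on the pool, we have $d=O(\varepsilon^{-1/(r\alpha)})$. Solving $n=\widetilde O(\nu d)$ for $\varepsilon^2$ gives (1). Hence the whole rate (1) survives feature learning if $\tau\log M=\widetilde O(d)$. If $\tau\gg d\Lambda^2$, no algorithm matches the known-kernel complexity.

## 5 Sufficient Condition for Cheap Verification

A fourth moment bound is enough to control $\tau$. The proofs for this section are in Appendix C.

**Proposition 5.1.** *Suppose that some $p>0$ with $\langle p\rangle=1$ satisfies $\langle u^4/p\rangle\le\chi\|u\|^4$ for all $u\in H_\theta+H_{\theta'}$ and all $\theta,\theta'$. Then $\tau(16)\le17\chi+9$.*

Methods that dominate all leverage scores require the pointwise bound $u^2\le Sp\|u\|^2$. This implies the hypothesis with $\chi=S$. It also forces $S\ge d$, whereas $\chi$ can be independent of $d$.

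**Example** (An unknown subpopulation). Let the pool be $[G]\times\{\pm1\}^d$. For $\theta\in[G]$, let

$$
K_\theta\big((j,z),(j',z')\big)=\mathbf 1\{j=j'=\theta\}\,z^\top z'/d.
$$

The target is close to a linear function on one unknown group and to zero elsewhere. Here $S\ge Gd$, but $\chi\le3G$.

**Proposition 5.2.** *In this example, EQ-CRED attains error $C\varepsilon$ with $O((1+\sigma^2/\varepsilon^2)(d\Lambda+G\log G))$ labels. If $16a\varepsilon\le(Gd)^{-1/2}$, every one-shot scheme attaining error $a\varepsilon$ needs $c(1+\sigma^2/(a\varepsilon)^2)Gd$ labels, whatever estimator it uses.*

## 6 Extension to Bounded Labels and Population Risk

We now let each point have a single fixed label $y(i)\in[-1,1]$. Uniform audits then suffice, and neither $\varepsilon$ nor $\sigma$ has to be known. The proofs for this section are in Appendix D.

**Algorithm.** Write $[u]$ for $u$ clipped to $[-1,1]$. *Aggregation* means the progressive mixture of Lemma A.5, which uses $m$ uniform labels.

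> **Algorithm 2: Bounded EQ-CRED$(\{\phi_\theta\},m)$**
>
> 1. Run Algorithm 1 with $h\equiv4$, and aggregate $[g_1],\dots,[g_m]$ into $g$.
> 2. Restart Algorithm 1, replacing Lines 3–4 by the following step. Draw $k$ uniformly, set $\zeta=(g(k)-y(k))^2$, and multiply $W_\theta$ by $(1+b_{\theta,t}(k)\zeta/8)(1-c_{\theta,t}\zeta/8)$.
> 3. From this second run, form $u_\theta=\frac1m\sum_t\{(1-b_{\theta,t})[f_{\theta,t}]+b_{\theta,t}\,g\}$. Aggregate $\{u_\theta\}$ into $\hat g$ and return it.

**Generalization Error Analysis.** The following result assumes no relation between labels and features.

**Theorem 6.1** (Oracle inequality). *Algorithm 2 uses at most $6m$ labels. For every $y\in[-1,1]^N$,*

$$
\mathbb E\|\hat g-y\|^2\le\min_{\theta:\,\gamma_\theta\le m/8}\Big(1+\frac{32\gamma_\theta}m\Big)L_\theta+\frac{38\log M+8}m.
$$

We apply it in the setting of Murata and Suzuki (2021). Let $(x_i,y_i)_{i\le N}$ be i.i.d. with input distribution $\rho$ and regression function $f_*$.

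**Assumption 4.** There are $M$ kernels with $K_\theta(x,x)\le1$. The labels satisfy $|y|\le1$ and $\mathbb E(y-f_*(x))^2\le\sigma^2\le1$. The integral operator $T$ on $L^2(\rho)$ of one unknown kernel satisfies $\mathrm{Tr}\,T^{1/\alpha}\le Q$ and $f_*=T^r\varphi$, where $\alpha>1$, $r\in(0,1]$ and $\|\varphi\|_\rho\le R$.

**Corollary 6.2.** *There is a procedure, given only the pool, the kernels and a budget $n\ge200$, such that under Assumption 4 and for $N\ge n^{8\alpha+4}$,*

$$
\mathbb E\|\hat f-f_*\|_\rho^2\le C_{r,\alpha,R,Q}\Big(n^{-2r\alpha}+(\sigma^2/n)^{\frac{2r\alpha}{2r\alpha+1}}+\frac{\log(M\log n)}n\Big).
$$

Adaptivity is again necessary, and so is the last term, up to logarithmic factors in $n$.

**Proposition 6.3.** *Fix $r\in(0,1]$ and $\alpha>1$, and let $\sigma=0$, $Q=1$, $R=2$. For every $n$ there are instances of Assumption 4 with the following worst-case expected squared errors, for any $N$.*

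*(i) With $M\le2n$ kernels, every one-shot scheme has error at least $c_{r,\alpha}\min\{n^{-2r},n^{-2r\alpha/(2r\alpha+1)}\}$.*

*(ii) For each $k\in[n]$, with $\log M\le k\log(12n/k)$, every adaptive scheme has error at least $ck/n$.*

The bound in (i) is the noiseless rate of uniform labeling with a known kernel (Jun et al., 2019). For $r=1/4$ and $\alpha=2$ it is $n^{-1/2}$, while Corollary 6.2 gives $O(\log n/n)$.

## Conclusion and Future Work

We characterized the label complexity of importance labeling with learned features as the sum of an effective dimension and a verification number. EQ-CRED attains it up to logarithmic factors, and one-shot schemes in general cannot.

The results concern labels rather than computation. For a neural network, $M$ is exponential in the number of hidden weights, and it remains open when the weights $W_\theta$ can be replaced by gradient-based sampling. It would also be useful to determine the exact factor between $1$ and $\log M$ for a given family.

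## A Auxiliary Results

In Appendices A–C we divide labels by $\varepsilon$ and kernels by $\varepsilon^2$, so that $\varepsilon=1$. Each $\mathcal F_\theta$ is then convex and contains the unit ball of $\|\cdot\|$. Hence $\mathcal F$ is closed under shrinking, and

$$
f\in\mathcal F,\quad\|f'-f\|\le1,\quad s\ge2\qquad\Longrightarrow\qquad f'/s\in\mathcal F.\tag{2}
$$

Increasing $h$ preserves exposure. Algorithms are taken to respect their budget on every sequence of answers.

**Lemma A.1** (Equalization). *The density in Line 2 exists, and $\sum_\theta w_\theta c_{\theta,t}=\beta_t$.*

*Proof.* All leverages are positive. So for each $i$, the map $q\mapsto\sum_\theta w_\theta v_\theta(i)/(v_\theta(i)+q)$ is a continuous decreasing bijection from $(0,\infty)$ to $(0,1)$. Let $\beta\mapsto q^\beta(i)$ be its inverse. Then $\langle q^\beta\rangle$ decreases continuously from $\infty$ to $0$, so it equals $1$ at some $\beta_t$. Finally, $\sum_\theta w_\theta c_{\theta,t}=\langle q_t\beta_t\rangle=\beta_t$. ∎

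**Lemma A.2** (Weights). *Let $M$ weights start at $1$ and follow $W_{\theta,t+1}=W_{\theta,t}(1+x_{\theta,t})(1-x'_{\theta,t})$. Suppose that $x_{\theta,t},x'_{\theta,t}\in[0,1/2]$ and $\sum_\theta W_{\theta,t}(x_{\theta,t}-x'_{\theta,t})\le0$ for all $t$. Then for every $\theta$,*

$$
\sum_tx_{\theta,t}\le2\sum_tx'_{\theta,t}+\tfrac54\log M.
$$

*Proof.* Since $(1+x)(1-x')\le1+x-x'$, the total weight never increases. Thus $\log W_{\theta,m+1}\le\log M$. On $[0,1/2]$ we have $\log(1+x)\ge\frac45x$ and $\log(1-x')\ge-\frac85x'$. ∎

**Lemma A.3** (Exposing a small set). *Suppose that $\mathcal U\subset\mathbb R^N$ has diameter at most $\Delta$, and that $\|f-g\|\ge\max\{2\Delta,3\}$ for all $f\in\mathcal U$. Then one function of mass $9$ exposes all of $\mathcal U$ against $g$.*

*Proof.* We may assume that $\mathcal U$ contains some $f_0$. Put $u=f_0-g$, $\eta=3/\|u\|\le1$ and $h=\eta^2u^2$. For $f\in\mathcal U$, we have pointwise

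$$
\min\{\sqrt h,|f-g|\}+\eta|f-f_0|\ge\eta|u|.
$$

Therefore $\|\min\{\sqrt h,|f-g|\}\|\ge\eta(\|u\|-\Delta)\ge3/2$. ∎

**Lemma A.4** (Gaussian prior). *Suppose that $\mathcal L_\theta$ has $d\ge1$ eigenvalues that are at least $256a^2$, with orthonormal eigenvectors $\psi=(\psi_1,\dots,\psi_d)$. Let $f_*=\xi^\top\psi$ with $\xi\sim\mathcal N(0,64a^2I/d)$, and let the noise at $i$ be $\mathcal N(0,\sigma^2|\psi(i)|^2/d)$. Put $\nu=1+\sigma^2/a^2$.*

*(i) An algorithm that meets the guarantee defining $n^*(a)$ has $\mathbb P(\|\hat f-f_*\|\le a)\ge9/16$ under this prior.*

*(ii) Given any transcript with at most $\nu d/130$ queries at points with $\psi(i)\neq0$, this event has conditional probability at most $0.4$.*

*Proof.* The average noise variance is $\sigma^2$. By Markov's inequality, $|\xi|\le16a$ with probability at least $3/4$, and in that case $f_*\in\mathcal F$. This proves (i).

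For (ii), let $U$ be the sum of $\psi(i)\psi(i)^\top/|\psi(i)|^2$ over the queries with $\psi(i)\ne0$. Its rank and its trace are at most $\nu d/130\le\frac d2\max\{1,\sigma^2/(64a^2)\}$. So at least $l=\lceil d/2\rceil$ of its eigenvalues are at most $\sigma^2/(64a^2)$.

The query rule contributes no factor depending on $\xi$ to the likelihood. Hence the posterior is Gaussian with covariance

$$
\frac{64a^2}d\Big(I+\frac{64a^2}{\sigma^2}U\Big)^{-1},
$$

understood as a limit if $\sigma=0$. At least $l$ of its eigenvalues are at least $32a^2/d$. Among translates of a ball, a centered Gaussian gives the most mass to the centered one (Anderson's inequality). By Chernoff's bound, the conditional probability is therefore at most

$$
\mathbb P(\chi_l^2\le l/16)\le(e^{15/16}/16)^{l/2}\le0.4.\qquad∎
$$

**Lemma A.5** (Progressive mixture; Yang, 2000; Catoni, 2004). *Let $u_1,\dots,u_J,y\in[-1,1]^N$. From $m$ uniform labels one can compute $\hat u\in[-1,1]^N$ such that, for every nonempty $A\subset[J]$,*

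$$
\mathbb E\|\hat u-y\|^2\le\frac1{|A|}\sum_{j\in A}\|u_j-y\|^2+\frac{8\log(J/|A|)}m.
$$

*Proof.* Let $Z_{j,t}$ be the total squared loss of $u_j$ on the first $t$ labels. Let $\bar u_t$ be the mean of the $u_j$ with weights proportional to $e^{-Z_{j,t-1}/8}$. For $|y|\le1$, the function $z\mapsto e^{-(z-y)^2/8}$ is concave on $[-1,1]$. By telescoping and Jensen's inequality, the total loss of the $\bar u_t$ is at most

$$
-8\log\Big(\frac1J\sum_je^{-Z_{j,m}/8}\Big)\le\frac1{|A|}\sum_{j\in A}Z_{j,m}+8\log\frac J{|A|}.
$$

Take expectations and set $\hat u=\frac1m\sum_t\bar u_t$. ∎

## B Proof of Main Results

We write $\mathbb E_t$ for the expectation given everything before round $t$.

### B.1 Proof of Proposition 4.1

We drop the index $\theta$, and write $A_t,z_t$ for the values at the start of round $t$. The function

$$
u\mapsto m|u|^2+\sum_{s<t}\frac{(Y_s-u^\top\phi(i_s))^2}{q_s(i_s)}
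$$

equals $J_t+(u-u_t)^\top A_t(u-u_t)$, where $u_t=A_t^{-1}z_t$ and $J_t$ is its minimum. Adding one term and minimizing gives

$$
J_{t+1}-J_t=\frac{(Y_t-f_t(i_t))^2}{q_t(i_t)+v_t(i_t)}.
$$

Hence $\mathbb E_t[J_{t+1}-J_t]=\langle(1-b_t)(f_t-Y)^2\rangle$. We have $J_1=0$. Evaluating the final objective at the minimizer in the definition of $L$ gives $\mathbb EJ_{m+1}\le mL$. This proves the first bound.

Let $\Sigma=\langle\phi\phi^\top\rangle$. For any $P\succ0$ determined by the past,

$$
\mathbb E_t\det\Big(P+\frac{\phi(i_t)\phi(i_t)^\top}{q_t(i_t)}\Big)=\det P\cdot\big(1+\mathrm{Tr}\,P^{-1}\Sigma\big)\le\det(P+\Sigma).\tag{3}
$$

Taking $P=A_t+(m-t)\Sigma$ shows that $\det(A_{t+1}+(m-t)\Sigma)$, $0\le t\le m$, is a supermartingale. Since $\det A_{t+1}/\det A_t=(1-b_t(i_t))^{-1}$, we get

$$
\mathbb E\prod_t\frac1{1-b_t(i_t)}=\frac{\mathbb E\det A_{m+1}}{\det(mI)}\le\det(I+\Sigma)=e^\gamma.
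$$

Moreover $\mathbb E_t\,b_t(i_t)=c_t<1$, so $\mathbb E\prod_t\frac{1-b_t(i_t)}{1-c_t}=1$. The Cauchy–Schwarz inequality now gives $\mathbb E\prod_t(1-c_t)^{-1/2}\le e^{\gamma/2}$. The second bound follows from $(1-c)^{-1}\ge e^c$, and the last claim from Jensen's inequality. ∎

### B.2 Proof of Proposition 4.2

Fix a round, its audit point $k$ and its label $Y'$. The voting weights $w_\theta(1-b_{\theta,t}(k))$ sum to $1-\beta_t$. As $g_t(k)$ is their median, at least half of this weight satisfies $|f_{\theta,t}(k)-Y'|\ge|g_t(k)-Y'|$. By Lemma A.1,

$$
\sum_\theta w_\theta\,\tfrac12(1-b_{\theta,t}(k))\,\ell(f_{\theta,t})
\ge\tfrac14(1-\beta_t)\,\ell(g_t)
=\sum_\theta w_\theta\,\tfrac14(1-c_{\theta,t})\,\ell(g_t).
$$

So Lemma A.2 applies. Writing $k_t,\ell_t$ for the audit point and loss of round $t$, we obtain on every sample path

$$
\sum_t(1-c_{\theta,t})\ell_t(g_t)\le4\sum_t(1-b_{\theta,t}(k_t))\ell_t(f_{\theta,t})+5\log M.
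$$

By the choice of the audit distribution,

$$
\mathbb E_t\,\ell_t(g_t)=\frac{D_t}B,\qquad
\mathbb E_t\big[(1-b_{\theta,t}(k_t))\ell_t(f_{\theta,t})\big]\le\frac{\langle(1-b_{\theta,t})(f_{\theta,t}-Y)^2\rangle}B.
$$

Take expectations, multiply by $B$ and use Proposition 4.1. ∎

### B.3 Proof of the Upper Bound in Theorem 4.3

*Inputs.* Replace each query by the mean of $\max\{1,\lceil\sigma^2/a^2\rceil\}\le\nu$ queries. The average noise variance becomes at most $a^2$.

For $\theta\in\Theta_0$, let $\mathcal L'_\theta$ be $\mathcal L_\theta$ with its eigenvalues below $256a^2$ set to zero. Use a feature map with Gram matrix $N\mathcal L'_\theta$, and append the constant feature. Then $\gamma_\theta\le d\Lambda+\log 2\le2d\Lambda$, and

$$
(I+\mathcal L'_\theta)^{-1}\preceq257a^2(I+\mathcal L_\theta)^{-1}.
$$

For the analysis, fix $\theta\in\Theta_0$ with $f_*\in2\mathcal F_\theta$. It satisfies

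$$
L_\theta\le\langle f_*,(I+\mathcal L'_\theta)^{-1}f_*\rangle+a^2\le1029a^2.
$$

For each $g$, choose $h_0[g]$ of mass $2\tau$ that exposes every $f\in\mathcal F$ with $\|f-g\|>12a$. Put $s^2=256\cdot1029a^2$. Run Algorithm 1 with

$$
h[g]=s^2h_0[g/s],\qquad B=2\tau s^2,\qquad m=\lceil32d\Lambda+640\tau\log M\rceil.
$$

This uses at most $2m\nu$ labels.

*Error.* Suppose that $\|g_t-f_*\|>12as$. Since $f_*/s\in\mathcal F$, it is exposed against $g_t/s$. Therefore

$$
s^2<\langle\min\{h_t,(g_t-f_*)^2\}\rangle\le2D_t+2a^2,
$$

and so $D_t>s^2/4$. It follows that $c_{\theta,t}>1/2$ or $(1-c_{\theta,t})D_t>s^2/8$. For uniformly random $t$, Markov's inequality and Propositions 4.1 and 4.2 bound the probability of this by

$$
\frac{2\gamma_\theta}m+\frac8{s^2}\Big(4L_\theta+\frac{5B\log M}m\Big)\le\frac18+\frac{4d\Lambda+80\tau\log M}m\le\frac14.
$$

Since $12as\le Ca^2$, the upper bound follows. ∎

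### B.4 Proof of the Lower Bound in Theorem 4.3

Consider an algorithm that meets the guarantee with $n=n^*(a)$ labels. Lemma A.4 gives

$$
n>\nu d/130.\tag{4}
$$

We now turn this algorithm into a verifier. Fix a guess $g$. The functions that must be exposed lie in the shells

$$
\mathcal S_s=\{f\in\mathcal F:6as<\|f-g\|\le12as\},\qquad s=2,4,8,\dots
$$

The diameter of $\mathcal F$ is at most $2\sqrt{1+\kappa^2}$, so at most $C\Lambda$ shells are nonempty.

Fix a shell and put $p=(1+\sigma^2/(144a^2))^{-1}\le144/\nu$. In the *reference run*, every query $i$ is answered by $g(i)/s$. Let $n_i$ be the expected number of queries at $i$ in this run, and put $h_s(i)=5pNn_i$. Then $\langle h_s\rangle\le5pn$.

Suppose that $f\in\mathcal S_s$ is not exposed by $h_s$, and let $E=\{i:(f(i)-g(i))^2>h_s(i)\}$. Then

$$
5p\sum_{i\in E}n_i+\|(f-g)\mathbf 1_{E^c}\|^2\le1.
$$

So $f'=g+(f-g)\mathbf 1_E$ satisfies $\|f'-f\|\le1$, and $f'/s\in\mathcal F$ by (2). Consider the labels

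$$
Y=\frac{g(i)}s+\frac Zp\cdot\frac{f'(i)-g(i)}s,
$$

with a fresh $Z\sim\mathrm{Bernoulli}(p)$ for each query. Their mean is $f'/s$. Their average variance is at most $\frac{1-p}p\,144a^2=\sigma^2$. Hence the guarantee of the algorithm applies to them.

Couple this run with the reference run by using the same internal randomness. The two runs agree unless $Z=1$ at some query of the reference run in $E$. This has probability at most $p\sum_{i\in E}n_i\le1/5$. Thus the output of the *reference* run is within $a$ of $f'/s$ with probability at least $3/4-1/5>1/2$.

For two unexposed $f_1,f_2\in\mathcal S_s$, these events intersect. Hence $\|f_1-f_2\|\le2as+2\le3as$. By Lemma A.3, an additional mass of $9$ exposes the rest of the shell. Summing over the shells and using (4),

$$
\tau\le C\Lambda(5pn+9)\le C'\Lambda n/\nu.\tag{5}
$$

Finally, repeat the argument with $p=1$ and $s=2$ on the whole set $\{f\in\mathcal F:\|f-g\|>12a\}$. The labels are now noiseless, so no upper bound on $\|f-g\|$ is needed. This gives $\tau\le5n+9\le14n$. Together with (4) and (5), it proves the lower bound. ∎

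## C Sufficient Condition for Cheap Verification

**Proof of Proposition 5.1.** Let $h=17\chi p$ and $\delta(u)=\|\min\{\sqrt h,|u|\}\|$. The functional $\delta$ is subadditive, monotone in $|u|$, and at most $\|u\|$.

Fix $g$, and let $f_1,f_2\in\mathcal F$ be unexposed by $h$. Each $f_j$ is within distance $1$ of some $u_j\in H_{\theta_j}$, so $\delta(u_1-u_2)\le4$. Suppose that $\|u_1-u_2\|\ge6$, and shrink $u_1-u_2$ to a function $u$ of norm $6$. Since $\min\{h,u^2\}\ge u^2-u^4/(4h)$,

$$
16\ge\delta(u)^2\ge36-6^4/68>16,
$$

which is a contradiction. So the unexposed functions have diameter at most $8$. Lemma A.3 exposes those farther than $16$ from $g$ with additional mass $9$. ∎

**Proof of Proposition 5.2.** For uniform $z\in\{\pm1\}^d$ we have $\mathbb E(w^\top z)^4\le3|w|^4$. Hence Proposition 5.1 holds with $p\equiv1$ and $\chi=3G$. The upper bound follows from Section B.3 with $a=2$, because every kernel has rank $d$.

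Each $\mathcal L_\theta$ has the eigenvalue $1/(Gd)$, before rescaling, with multiplicity $d$. Its eigenvectors are supported on group $\theta$. A one-shot scheme with $n$ labels gives some group $\theta$ at most $n/G$ labels in expectation, regardless of the target. So it gives that group at most $10n/G$ labels with probability at least $0.9$.

Apply Lemma A.4 to this $\theta$. If $10n/G\le\nu d/130$, the success probability is at most $0.4+0.1<9/16$, which contradicts part (i) of the lemma. ∎

## D Extension to Bounded Labels and Population Risk

**Proof of Theorem 6.1.** The two runs use $2m$ labels each, and the two aggregations use $m$ each. Fix $\theta$ with $\gamma_\theta\le m/8$, and drop this index from $L,\gamma,b,c$.

In the first run, $\|[g_t]-y\|^2\le D_t$. By Proposition 4.1,

$$
\mathbb P\Big(\sum_tc_t>m/4\Big)\le e^{\gamma/2-m/8}\le e^{-m/16}\le6/m.
$$

On this event we bound the error by $4$. Off it, $A=\{t:c_t\le1/2\}$ has at least $m/2$ elements, and the mean of $D_t$ over $A$ is at most $\frac4m\sum_t(1-c_t)D_t$. Lemma A.5 and Proposition 4.2 with $B=4$ give

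$$
\mathbb E\|g-y\|^2\le16L+\frac{80\log M+30}m.\tag{6}
$$

Now condition on $g$. In the second run, $\sum_\theta w_\theta(b_{\theta,t}(k)-c_{\theta,t})=0$ by Lemma A.1, and $\zeta\le4$. Lemma A.2 gives

$$
\sum_tb_t(k_t)\zeta_t\le2\sum_tc_t\zeta_t+10\log M.
$$

Taking expectations and using Proposition 4.1,

$$
\mathbb E\sum_t\langle b_t(g-y)^2\rangle\le2\gamma\|g-y\|^2+10\log M.
$$

Clipping does not increase the loss. So convexity and the first bound of Proposition 4.1 yield

$$
\mathbb E\|u_\theta-y\|^2\le L+\frac{2\gamma\|g-y\|^2+10\log M}m.
$$

The last aggregation adds $8\log M/m$. Insert (6) and use $2\gamma/m\le1/4$. ∎

**Proof of Corollary 6.2.** Here constants may depend on $r,\alpha,R,Q$.

*Procedure.* For each $\theta$ and each $\Gamma\in\{1,2,4,\dots\}$ with $\Gamma\le n$, choose $\eta$ with $\log\det(I+\eta\mathcal L_\theta^2)=\Gamma$. Take a feature map with Gram matrix $N\eta\mathcal L_\theta^2$, or the zero map if $\mathcal L_\theta=0$. Run Algorithm 2 on these $O(M\log n)$ maps with $m=\lfloor n/6\rfloor$. Let $\tilde f$ minimize $\|f-\hat g\|^2+N^{-1/2}\|f\|_{H_\theta}^2$ over $\theta$ and $f\in H_\theta$. Return $\hat f=[\tilde f]$.

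*A good candidate.* Let $K$ be the kernel of Assumption 4, with RKHS $H$ and pool operator $\mathcal L$. Let $\Gamma$ be the largest power of two not exceeding $\min\{n/200,(n/\sigma^2)^{1/(2r\alpha+1)}\}$. Define $\lambda$ by $4\alpha Q\lambda^{-1/\alpha}=\Gamma$.

Since $\log(1+x)\le\alpha x^{1/\alpha}$, we have $\log\det(I+T/\lambda)\le\Gamma/4$. Applying (3) with Fredholm determinants to the $N$ inputs in turn gives $\mathbb E\det(I+\mathcal L/\lambda)\le\det(I+T/\lambda)$. As $1+x^2\le(1+x)^2$, Markov's inequality shows that

$$
\log\det(I+\mathcal L^2/\lambda^2)\le\Gamma
$$

except with probability $e^{-\Gamma/4}\le C/n$. When this holds, the candidate with index $\Gamma$ has $\gamma\le\Gamma+1\le m/8$ and

$$
L\le L':=\min_\psi\big\{\|y-\mathcal L\psi\|^2+\lambda^2\|\psi\|^2\big\}.
$$

Take $\psi=(T+\lambda)^{-1}f_*$ and $u=T\psi$. Then

$$
\|f_*-u\|_\rho=\lambda\|\psi\|_\rho\le R\lambda^r,\qquad\|u\|_H\le\|\psi\|_\rho\le Cn^\alpha.
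$$

The vector $\mathcal L\psi$ is the restriction to the pool of $\frac1N\sum_i\psi(x_i)K(x_i,\cdot)$. This element of $H$ has mean $u$ and variance at most $\|\psi\|_\rho^2/N$, and the $H$-norm dominates the supremum norm. With $\sigma_0^2=\mathbb E(y-f_*(x))^2$, we obtain

$$
\mathbb EL'\le\sigma_0^2+2R^2\lambda^{2r}+C/n.
$$

*Error on the pool.* Fix the inputs, the internal randomness and all labels except $y_i$. Whether $i$ is queried does not depend on $y_i$. If it is not queried, then $\hat g$ does not depend on $y_i$ either. Hence

$$
|\mathbb E\langle\hat g-f_*,y-f_*\rangle|\le4n/N.
$$

Apply Theorem 6.1 conditionally on the data, and subtract $\sigma_0^2$. This gives

$$
\mathbb E\|\hat g-f_*\|^2\le C\Big(\Gamma^{-2r\alpha}+\frac{\sigma^2\Gamma}n+\frac{\log(M\log n)}n\Big),
$$

which has the claimed order by the choice of $\Gamma$.

*Population error.* Comparing $\tilde f$ with $u$ in its objective gives

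$$
\mathbb E\|\hat f-f_*\|^2\le C\big(\mathbb E\|\hat g-f_*\|^2+\lambda^{2r}+1/n\big).
$$

Comparing it with $0$ shows that its RKHS norm is at most $N^{1/4}$. A ball of this radius has Rademacher complexity $O(N^{-1/4})$ (Bartlett and Mendelson, 2002). The loss $([f]-f_*)^2$ is bounded by $4$ and is $4$-Lipschitz in $f$.

By symmetrization, contraction and the bounded differences inequality, the expected largest gap between pool and population errors over the $M$ balls is at most $C(N^{-1/4}+\sqrt{\log M/N})$. This is $O((1+\log M)/n)$. ∎

**Proof of Proposition 6.3.** We allow the learner to query any atom of $\rho$, which covers every pool size.

(i) Let $d=\lceil n^{1/(2r\alpha+1)}\rceil$ and $G=\lceil2n/d\rceil$, so that $2n\le Gd\le3n$. Let $\rho$ be uniform on $G$ groups of $d$ atoms. Put $\mu=\min\{1/(Gd),d^{-\alpha}\}$ and

$$
K_\theta(x,x')=Gd\mu\,\mathbf 1\{x=x'\in\text{group }\theta\}.
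$$

Its integral operator has $d$ nonzero eigenvalues, all equal to $\mu$.

Choose $\theta$ uniformly. Let $f_*$ take independent uniform values $\pm\omega$ on group $\theta$ and vanish elsewhere, where $\omega^2=\min\{1,G\mu^{2r}\}$. Assumption 4 holds. A one-shot scheme leaves at least half of this group unlabeled in expectation. Its error is therefore at least $\omega^2/(2G)=\frac12\min\{1/G,\mu^{2r}\}$, which has the claimed order.

(ii) Let $\rho$ be uniform on $k$ blocks of $G=4\lceil2n/k\rceil\le12n/k$ atoms. Let $\theta$ mark one atom in each block, so that $M=G^k$. Put $f_\theta=(1+\mathbf 1_\theta)/2$ and $K_\theta(x,x')=f_\theta(x)f_\theta(x')$. Since $\|f_\theta\|_\rho\in[1/2,1]$, Assumption 4 holds for $f_*=f_\theta$.

Choose $\theta$ uniformly. At most $k/2$ blocks receive more than $G/4$ queries. In each block, the first $G/4$ queries find the mark with probability at most $1/4$. So in expectation at least $k/4$ blocks end with their mark uniformly distributed over at least $3G/4$ atoms.

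In such a block, the posterior variances of the values of $f_\theta$ sum to at least $1/8$. The expected error is therefore at least $\frac k4\cdot\frac1{8Gk}=\frac1{32G}\ge ck/n$. ∎
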